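# A Sharp Separation between the i.i.d. and Joint Gradient Flows for Batch Design with Gaussian Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of $m$ experiments can be designed by running Langevin dynamics on the whole batch, or by running a Wasserstein gradient flow on one design law and drawing the batch i.i.d. from it. The second method searches a smaller family, yet Sharrock (2026) observed that it can return better batches. We determine the worst-case approximation ratios of both methods, and show that the smaller family can be exponentially faster.

We consider smooth utilities with polynomially bounded gradients on a torus of fixed dimension. The benchmark is the best batch of size $k\le m$, with $m/k$ bounded. A utility is called Gaussian if it is the expected information gain of a linear-Gaussian model with scalar readings, or a mixture of such gains. For Gaussian utilities, we prove that the i.i.d. objective is concave at every batch size. From any initialisation, its particle flow attains the ratio $1-(1-1/k)^m$, up to any fixed error, in polynomial time.

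The corresponding ratio for the joint flow is exactly $m/(m+k)$. On a Gaussian mixture with three design variables, the uniformly initialised joint flow does not improve on this ratio for an exponentially long diffusion time. This holds for every temperature schedule above a prescribed, arbitrarily small floor, including adaptive schedules. As a consequence, the i.i.d. flow can gather more information from an arbitrarily small fraction of the experiments. For unrestricted models, both flows have worst-case ratio $m/(m+k)$.

## 1 Introduction

Batch Bayesian optimal experimental design (BOED) asks for $m$ experiments, chosen before any data are seen, that are as informative as possible about an unknown parameter. The usual criterion is the expected information gain, or EIG (Chaloner and Verdinelli, 1995). It is typically multimodal in the designs, even when the model is linear in the parameter.

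Sharrock (2026) proposed to optimise an entropy-regularised EIG over laws on batches. Over all laws, the resulting Wasserstein gradient flow is Langevin dynamics on the batch, which we call the *joint flow*. Over laws of the form $\mu^{\otimes m}$, it is a McKean–Vlasov diffusion, which we call the *i.i.d. flow*.

The restriction was introduced to save computation. In some of the reported experiments it also gave better batches, and slow mixing of the joint flow was suggested as one cause. The convergence theory in that paper requires the regularisation to dominate $m$ times the curvature of the utility. It therefore leaves two questions open. How good are the batches that these flows find at low temperature? Can restricting the family really help, or would a better cooling schedule close the gap?

We answer both questions in the worst case. The answers are shown in Table 1. Gaussian utilities, defined in Section 2, include Bayesian linear regression, Gaussian process sensing with finitely many features, and the linearised EIG of non-linear models with scalar observations.

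| | Gaussian utilities | All EIG utilities |
|---|---|---|
| Joint flow | $m/(m+k)$ | $m/(m+k)$ |
| i.i.d. flow | $1-(1-1/k)^m\ \ge\ 1-e^{-m/k}$ | $m/(m+k)$ |

**Table 1. Sharp worst-case ratios.** Each entry is the fraction of the best $k$-experiment utility that the flow attains with $m$ experiments in polynomial time, up to an arbitrarily small fixed error. The design space is a torus of fixed dimension, $m/k$ is bounded, and the utility is smooth with polynomially bounded gradient.

For $m=k$, the Gaussian ratios are $1/2$ and at least $1-1/e$. The gap is larger when measured in experiments. To secure a fraction $1-\varepsilon$ of the benchmark, the i.i.d. flow needs about $k\log(1/\varepsilon)$ experiments, whereas the joint flow can need about $k/\varepsilon$.

The joint flow fails because its particles can coordinate. They arrange mediocre experiments so that none is redundant, after which no single experiment is worth replacing. Independent draws cannot avoid redundancy, and the uncertainty they leave keeps directing the flow towards better experiments.

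**Contributions.**

- We prove that the i.i.d. objective of a Gaussian utility is concave for every batch size (Theorem 3.1).
- We prove the guarantees in Table 1 for finitely many particles and arbitrary initialisations (Theorem 3.3). Under a bound on second derivatives, they extend to the stochastic Euler scheme (Proposition 3.4).
- We construct a Gaussian mixture on which no temperature schedule above a prescribed floor rescues the uniformly initialised joint flow (Theorem 3.6). The resulting loss in experiments is unbounded (Corollary 3.7).
- We show that the remaining entries of Table 1 are sharp (Proposition 3.8).

### 1.1 Related Work

**Concavity in the design law.** In approximate design theory, the design measure is averaged inside the information matrix, which makes the usual criteria concave. Mäkinen, Duncan and Helin (2026) study gradient flows for a relaxation of this kind. In our objective, the average is outside the log-determinant. The closest result is due to Dughmi, Roughgarden and Yan (2011), who proved concavity under Poisson rounding for sums of matroid rank functions. We follow their strategy of showing that a discrete Hessian is negative semidefinite. Kireeva and Mourrat (2023) showed that the corresponding property of mutual information fails for general channels.

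**Submodular maximisation.** The EIG has diminishing returns (Krause and Guestrin, 2005). Nemhauser, Wolsey and Fisher (1978) proved the ratio $1-1/e$ for greedy selection and the asymptotic ratio $1/2$ for exchange optima. Hassani, Soltanolkotabi and Karbasi (2017) obtained $1/2$ for stationary points of continuous extensions, and Filmus and Ward (2014) reached $1-1/e$ by local search on a modified objective. Our ratio for the i.i.d. flow equals that of greedy selection with exact one-point maximisation. What is new is that the unmodified i.i.d. flow attains it while annealing the batch does not.

**Langevin dynamics.** Nitanda, Wu and Suzuki (2022) and Chizat (2022) proved exponential convergence of mean-field Langevin dynamics for convex functionals. The usual perturbation bound on their rate is exponential in the oscillation of the first variation, which here can be $m$ times the optimal utility. We use local stationarity instead, in the spirit of Balasubramanian et al. (2022) and Liu et al. (2024). Lower bounds for discrete annealing go back to Sasaki and Hajek (1988) and Jerrum (1992). Ours is a pathwise argument for a diffusion, and does not use its invariant law.

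### 1.2 Paper Organisation

Section 2 defines the utilities and the flows. Section 3 states the results, Section 4 describes the hard instances, and Section 5 concludes. The proofs are in Appendix A.

## 2 Background and Problem Setup

**Model and Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Xi=\mathbb T^d$, with uniform measure $\rho$. A *utility* is a symmetric function $G$ on finite lists of designs, with $G(\emptyset)=0$, whose gains
$$G(\xi\mid S):=G(S,\xi)-G(S)$$
are non-negative and do not increase when $S$ is enlarged. We write $G_k^\star=\sup_{\Xi^k}G$.

**The Expected Information Gain.** If observations are conditionally independent given the parameter $\theta$, then the batch EIG $I(\theta;y_{1:n})$, assumed finite, is a utility (Krause and Guestrin, 2005).

**Gaussian Utilities.** Let $\varpi$ be a finite measure on a space of *channels* $\omega$. Running the design $\xi_i$ produces a recorded *setting* $\zeta_i\sim\mathsf P(\xi_i,\cdot)$, independently for each experiment. The kernel $\mathsf P$ allows for placement errors or sensor failures; the basic case is $\zeta_i=\xi_i$. Given bounded measurable vectors $v_\omega(\zeta)\in\mathbb R^p$, the associated *Gaussian utility* is
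$$G(\xi_{1:n})=\frac12\,\mathbb E\int\log\det\Big(I+\sum_{i=1}^n v_\omega(\zeta_i)v_\omega(\zeta_i)^\top\Big)\varpi(\mathrm d\omega).\tag{1}$$

With one channel, this is the exact EIG for $\theta\sim\mathcal N(0,I)$ and $y\sim\mathcal N(v(\zeta)^\top\theta,1)$. The torus example of Sharrock (2026) has this form. Several channels describe independent linear models that are read simultaneously, or an environment $\omega$ that is revealed with the data.

For a non-linear model $y\sim\mathcal N(f(\theta,\xi),1)$ with a Gaussian prior of covariance $C$, take $\varpi$ to be the prior and $v_\omega(\xi)=C^{1/2}\nabla_\theta f(\omega,\xi)$. Then (1) is the standard linearised EIG (Chaloner and Verdinelli, 1995).

**Assumption 2.1 (The utility).** The utility $G$ is smooth on $\Xi^m$, with $G_m^\star>0$ and $\|\nabla_{\xi_i}G\|_1\le\Lambda G_m^\star$ for every $i$.

### 2.1 Batch Dynamics

For a design law $\mu$, define the i.i.d. objective and the expected gain by
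$$\mathcal J_m(\mu)=\int G\,\mathrm d\mu^{\otimes m},\qquad g_\mu(\xi)=\mathbb E_{S\sim\mu^{\otimes(m-1)}}\,G(\xi\mid S).$$
The joint flow moves the $m$ members of one batch:
$$\mathrm d\xi^i_t=m\nabla_{\xi_i}G(\xi_t^{1:m})\,\mathrm dt+\sqrt{2\lambda_t}\,\mathrm dw^i_t,\qquad i=1,\dots,m.\tag{2}$$
The i.i.d. flow moves $N$ particles with empirical law $\mu_t^N$:
$$\mathrm d\xi^i_t=m\nabla g_{\mu_t^N}(\xi_t^i)\,\mathrm dt+\sqrt{2\lambda_t}\,\mathrm dw^i_t,\qquad i=1,\dots,N.\tag{3}$$
The $w^i$ are independent Brownian motions. At constant temperature, these are the dynamics of Sharrock (2026), with time in (2) accelerated by the factor $m$.

The *value* $\mathcal V_t$ is $G(\xi_t^{1:m})$ for (2) and $\mathcal J_m(\mu_t^N)$ for (3). The latter is the expected utility of $m$ draws from the particles.

## 3 Methodology and Main Results

### 3.1 Concavity of the i.i.d. Objective

**Theorem 3.1 (Concavity at every batch size).** *For every Gaussian utility and every $m\ge1$, the map $\mu\mapsto\mathcal J_m(\mu)$ is concave along mixtures. Consequently, at every temperature $\lambda>0$, any solution of the self-consistency equation $\mu\propto e^{mg_\mu/\lambda}\rho$ is the unique minimiser of $-\mathcal J_m+\lambda\,\mathrm{KL}(\cdot\|\rho)$.*

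**Remark 3.2 (One reading per channel is needed).** Let $\theta$ be a $2\times2$ standard Gaussian matrix. An experiment observes either $\theta e$ or $\theta^\top e$ in Gaussian noise, where $e$ is one of three distinct directions. As the noise vanishes, the rescaled EIG tends to the rank of the observations. For $m=2$, the expected rank is $10/3$ under the uniform law on either kind of experiment, but $19/6$ under their equal mixture. Concavity therefore fails for general vector observations.

### 3.2 Polynomial-Time Guarantees

Rescaling $G$ only rescales temperature and time, so in this subsection we take $G_m^\star=1$.

**Theorem 3.3 (Guarantees from any initialisation).** *Suppose Assumption 2.1 holds with $G_m^\star=1$. Let $\varepsilon\in(0,1)$ and $\Gamma=\max\{2,m,\Lambda,1/\varepsilon\}$. There is a constant $C_d$, depending only on $d$, with the following property. Choose a constant temperature, a horizon and a particle number with*
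$$0<\lambda\le\frac{\varepsilon}{C_d\log\Gamma},\qquad T\ge e^{3/\lambda},\qquad N\ge\frac{8m^2}{\varepsilon}.$$
*Start from any law, and stop at an independent time $t$ uniform on $[0,T]$. Then, for every $k\le m$:*

*(i) Both flows satisfy*
$$\mathbb E\mathcal V_t\ge\frac{m}{m+k}G_k^\star-\varepsilon.$$

*(ii) If $G$ is Gaussian, the i.i.d. flow satisfies*
$$\mathbb E\mathcal V_t\ \ge\ \sup_\mu\mathcal J_m(\mu)-\varepsilon\ \ge\ \big(1-(1-1/k)^m\big)G_k^\star-\varepsilon.$$

At the largest permitted temperature, the required horizon is $\Gamma^{3C_d/\varepsilon}$. For fixed $d$ and $\varepsilon$ this is polynomial in $m$ and $\Lambda$, whatever the parameter dimension. Since $G_m^\star\le\lceil m/k\rceil G_k^\star$, the additive error is also a small relative error when $m/k$ is bounded.

**Proposition 3.4 (Time discretisation).** *In the setting of Theorem 3.3, let $\Lambda_2$ bound the second derivatives of $G$. Apply the Euler scheme with step $h$, where $T/h$ is an integer. In (3), estimate each drift from one uniformly sampled tuple of $m-1$ particles. If $1/h$ exceeds a suitable polynomial in $(\Gamma,N,\Lambda_2,1/\lambda,T)$, then a uniformly chosen iterate satisfies (i) and (ii) with error $3\varepsilon$.*

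**Remark 3.5 (Computational optimality).** For $m=k$, no polynomial-time algorithm beats $1-1/e$ by a constant on Gaussian utilities unless $\mathrm P=\mathrm{NP}$, because the same is true of maximum coverage (Feige, 1998). To see this, use one scalar channel per element, and one bump of signal-to-noise ratio $s$ on $\mathbb T$ per set, with the bumps disjoint. A covered element contributes at most $\frac12\log(1+sm)$, and at least $\frac12\log(1+s)$ when the designs sit at the peaks. The ratio of these is close to one when $s$ is a large power of $m$.

### 3.3 Lower Bounds for All Temperature Schedules

A *schedule with floor $\underline\lambda>0$* is a progressively measurable process $\lambda_t\ge\underline\lambda$ with locally bounded paths. It may reheat, and it may depend on the whole past of the run. We measure elapsed time by the *diffusion time*
$$\tau_t=\int_0^t\lambda_u\,\mathrm du .$$
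If the temperature is at most polynomial in $m$, an exponential lower bound on $\tau_t$ gives one on $t$.

**Theorem 3.6 (No schedule rescues the joint flow).** *For all $\kappa\ge1$ and $\varepsilon>0$, there are positive constants $c,\Lambda,m_0$ with the following property. Let $m\ge m_0$, $m/\kappa\le k\le m$ and $\underline\lambda>0$. There is a Gaussian utility on $\mathbb T^3$, with $\frac12\le G_k^\star\le2$, that satisfies Assumption 2.1 with this $\Lambda$ at every batch size between $k$ and $m$. For every schedule with floor $\underline\lambda$, its joint flow, started from $\rho^{\otimes m}$, satisfies*
$$\mathbb P\Big(\mathcal V_t\le\Big(\frac m{m+k}+\varepsilon\Big)G_k^\star\ \text{ for all $t$ with }\tau_t\le e^{cm}\Big)\ge1-e^{-cm}.\tag{4}$$
*The second derivatives of this utility are bounded by a polynomial in $m$ and $1/\underline\lambda$.*

The bound holds along the entire trajectory. By a union bound, it also defeats the selection of the best batch visited in $e^{cm/2}$ restarts.

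**Corollary 3.7 (Unbounded saving in experiments).** *Fix $\alpha\in(0,1)$ and a floor $\underline\lambda>0$. There are $c>0$ and a sequence of Gaussian utilities on $\mathbb T^3$, with $m\to\infty$, such that the following holds with probability at least $1-e^{-cm}$, for any schedule with this floor. Every batch of size $m$ visited by the uniformly initialised joint flow before diffusion time $e^{cm}$ has lower utility than the expected value that the i.i.d. flow reaches in polynomial time with at most $\alpha m$ experiments.*

**Proposition 3.8 (Sharpness of the remaining ratios).** *Fix $\kappa\ge1$ and $\varepsilon>0$. Let $m$ be sufficiently large and $m/\kappa\le k\le m$. There are utilities on $\mathbb T$ of the following two kinds, each satisfying Assumption 2.1 with $\Lambda$ bounded in terms of $\kappa$ and $\varepsilon$.*

*(i) A Gaussian utility with $\sup_\mu\mathcal J_m(\mu)\le\big(1-(1-1/k)^m+\varepsilon\big)G_k^\star$.*

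*(ii) An EIG utility for which both flows, started uniformly, satisfy (4) under every schedule with a positive floor and for all $N\ge m$.*

## 4 Hard Instances

Fix $0<\delta\le1/(20\kappa)$, to be chosen small in terms of $\varepsilon$. Put $\beta=9\kappa\delta$ and $r=\delta/20$.

Both instances have two types of experiment. A design coordinate $z\in\mathbb T$ selects type 1 with probability $\psi(z)$, and type 0 otherwise. The function $\psi$ is the smooth bump given by Lemma A.3 with $B=18\kappa\delta^{-3}$. It vanishes for $|z|\ge r$, and its maximum is $\psi(0)=1-\delta$. We call $\{|z|\le r\}$ the *funnel*.

### 4.1 Imaging with Strips

**Construction.** A design is $\xi=(x,y,z)\in\mathbb T^3$. The positions $x,y$ receive independent errors with a smooth density supported in $(-\sigma,\sigma)$, where
$$\sigma=\min\{\delta,\underline\lambda\}/(4m^3).$$
Call the perturbed positions $\tilde x,\tilde y$.

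There are two sheets of scalar channels. The first consists of points $(\omega_1,\omega_2)\in\mathbb T^2$ and has total mass $m$. The second consists of points $\omega_2\in\mathbb T$ and has total mass $(1-\beta)k$.

- A type 0 experiment reads the channels of the first sheet with $\omega_1\in[\tilde x,\tilde x+1/m)$.
- A type 1 experiment reads the channels of both sheets with $\omega_2\in[\tilde y,\tilde y+1/k)$.

Every reading has signal-to-noise ratio $s=2^{1/\delta}$. Put $\varphi(n)=\log(1+sn)/\log(1+s)$. This function is concave, its first increment is $1$, and its later increments are at most $\delta$.

Let $n_0(\omega_1)$ and $n_1(\omega_2)$ count the arcs of each type that cover a point. Our utility is $G=F/m$, where
$$F=\mathbb E\Big[m\iint\varphi\big(n_0(\omega_1)+n_1(\omega_2)\big)\,\mathrm d\omega_1\mathrm d\omega_2+(1-\beta)k\int\varphi\big(n_1(\omega_2)\big)\,\mathrm d\omega_2\Big].$$
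This has the form (1) with $p=1$. The joint flow is $\mathrm d\xi=\nabla F\,\mathrm dt+\sqrt{2\lambda_t}\,\mathrm dw$.

**Discussion.** A tiling by $k$ experiments of type 1 gives $F\approx m+k$. A tiling by $m$ experiments of type 0 gives only $F\approx m$. Once the second tiling has formed, changing the type of one experiment loses about $1$ and gains about $1-\beta$. The funnel therefore attracts particles only while the tiling has defects.

Defects can be sustained only by noise, and the same noise disperses particles from the funnel. We choose $\psi$ so that dispersal wins at every temperature.

### 4.2 Probing a Matrix

Let $q\ge1/\delta$ be prime and $k'=\lfloor(1-\beta)k\rfloor$. Let $\theta$ be uniform on $\mathbb F_q^{(m+k')\times k}$. The design is $z\in\mathbb T$, and the type is recorded.

- A type 0 experiment draws a uniform vector $a$ supported on the first $m$ coordinates, and reveals $(a,a^\top\theta)$.
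- A type 1 experiment draws a uniform $b\in\mathbb F_q^k$, and reveals $(b,\theta b)$.

Let $R_0$ and $R_1$ be the ranks of the vectors $a$ and of the vectors $b$. Counting the dimension of the revealed functionals shows that the EIG, in units of $\log q$, is
$$G=\mathbb E\big[kR_0+(m+k')R_1-R_0R_1\big].\tag{5}$$
Here independent draws of type 0 are already almost free of redundancy, so both flows are trapped.

## 5 Conclusions

For Gaussian utilities, restricting the batch law to i.i.d. draws preserves concavity. It also raises the worst-case polynomial-time ratio of the gradient flow from $m/(m+k)$ to at least $1-e^{-m/k}$, and temperature control cannot give the joint flow the same guarantee.

These are worst-case statements. We do not claim that the mechanism of Section 4.1 explains any particular numerical comparison. That instance uses many channels and random settings, and the size of the separation for a single linear model remains open. We have also not analysed the flow over products of distinct marginals.

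## Appendix A. Theory: Auxiliary Results and Proofs

We use three standard facts (Bakry, Gentil and Ledoux, 2014; Revuz and Yor, 1999).

- **Entropy dissipation.** Let $p_t$ be the law of $\mathrm dX=\nabla U\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dw$ on a torus, with $U$ smooth, and let $\Pi\propto e^{U/\lambda}$. For $t>0$, we have $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(p_t\|\Pi)=-\lambda\mathcal I(p_t)$, where $\mathcal I(p)=\int|\nabla\log(p/\Pi)|^2\,\mathrm dp$.
- **Girsanov's formula.** Consider two processes with the same initial law, noise $\sqrt{2\lambda}\,\mathrm dw$, and bounded drifts $b,b'$. The relative entropy of their path laws is at most $(4\lambda)^{-1}\mathbb E\int|b-b'|^2\mathrm dt$, with the expectation taken under the first law.
- **The exponential martingale inequality.** A continuous local martingale that starts at $0$ and has quadratic variation at most $Q$ reaches $a>0$ with probability at most $e^{-a^2/(2Q)}$.

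### A.1 Concavity

*Proof of Theorem 3.1.* The case $m=1$ is linear. The map $\mu\mapsto\mu\mathsf P$ is linear, and integration over channels preserves concavity. We may therefore assume that $m\ge2$, that there is one channel, and that $\zeta=\xi$.

For laws $\mu,\nu$, put $\chi=\nu-\mu$ and $\mu_t=\mu+t\chi$. By symmetry of $G$,
$$\frac{\mathrm d^2}{\mathrm dt^2}\mathcal J_m(\mu_t)=m(m-1)\,\mathbb E_{S\sim\mu_t^{\otimes(m-2)}}\iint G(S,\xi,\xi')\,\chi(\mathrm d\xi)\chi(\mathrm d\xi').$$
Fix $S$ and set
$$A=I+\sum_{\xi\in S}v(\xi)v(\xi)^\top,\qquad a=A^{-1/2}v,\qquad b=\frac{a}{\sqrt{1+|a|^2}}.$$
The matrix determinant lemma gives
$$2G(S,\xi,\xi')=\log\det A+\log(1+|a(\xi)|^2)+\log(1+|a(\xi')|^2)+\log\big(1-\langle b(\xi),b(\xi')\rangle^2\big).$$
The first three terms integrate to zero, because $\chi$ has total mass zero. Since $\sup|b|<1$, the power series of the last term converges uniformly. Hence
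$$\iint2G(S,\xi,\xi')\,\chi(\mathrm d\xi)\chi(\mathrm d\xi')=-\sum_{j\ge1}\frac1j\Big\|\int b^{\otimes2j}\,\mathrm d\chi\Big\|^2\le0.$$
This proves concavity. In particular,
$$\mathcal J_m(\nu)\le\mathcal J_m(\mu)+m\int g_\mu\,\mathrm d(\nu-\mu).\tag{6}$$
If $\mu\propto e^{mg_\mu/\lambda}\rho$, then (6) shows that the free energy of $\nu$ exceeds that of $\mu$ by at least $\lambda\,\mathrm{KL}(\nu\|\mu)$. ∎

### A.2 Polynomial-Time Guarantees

The next lemma depends on a cut-off level $M$ in place of the oscillation of the potential. This is what avoids a factor exponential in $m$.

**Lemma A.1 (Escape from low levels).** *Let $V\ge0$ be smooth on $\mathbb T^d$, with $\|\nabla V\|_1\le L$, and let $0<\lambda\le L$. For a smooth positive density $\nu$, put $\mathcal I=\int|\nabla\log\nu-\nabla V/\lambda|^2\,\mathrm d\nu$. Then, for all $\delta,M>0$,*
$$\nu\big(V\le\min\{\max V-\delta,\,M\}\big)\le(L/\lambda)^d\big(6e^{-\delta/\lambda}+e^{M/\lambda}\mathcal I\big).$$

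*Proof.* Let $f=(\nu e^{-V/\lambda})^{1/2}$, and let $\bar f$ be its mean under $\rho$. Since $V\ge0$, we have $\int|\nabla f|^2\le\mathcal I/4$. The Poincaré inequality on the torus then gives $\int(f-\bar f)^2\le\mathcal I/(16\pi^2)$.

Let $Q$ be the cube of side $\lambda/L$ centred at a maximiser of $V$. On $Q$ we have $V\ge\max V-\lambda$, so $\int_Qf^2\le e^{1-\max V/\lambda}$. Moreover,
$$\rho(Q)\bar f^2\le2\int_Qf^2+2\int(f-\bar f)^2 .$$
Combining these bounds,
$$\int f^2=\bar f^2+\int(f-\bar f)^2\le(L/\lambda)^d\big(6e^{-\max V/\lambda}+\mathcal I\big).$$
The claim follows because $\nu(V\le\ell)\le e^{\ell/\lambda}\int f^2$ for every $\ell$. ∎

We treat the two flows together. Let $n=m$ for (2) and $n=N$ for (3). In both cases the drift is $\nabla U$, where $U=n\mathcal V\in[0,n]$, and $\|\nabla_iU\|_1\le m\Lambda\le\Gamma^2$.

Define the best gain $\gamma^\star$ and the current gain $\bar\gamma$ by
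$$\gamma^\star=m\sup_xG(x\mid\xi^{1:m}),\qquad\bar\gamma=\sum_iG(\xi^i\mid\xi^{-i})\qquad\text{for (2)},$$
$$\gamma^\star=m\max g_{\mu^N},\qquad\bar\gamma=m\int g_{\mu^N}\,\mathrm d\mu^N\qquad\text{for (3)}.$$
Diminishing returns gives
$$\bar\gamma\le\mathcal V\le1,\qquad G_k^\star\le\mathcal V+\frac km\gamma^\star.\tag{7}$$
For the first inequality, write the value as a sum of successive gains. For the second, append any $k$ designs to the current batch in (2), or to $m-1$ random draws in (3).

Put $\Delta=\min\{1,(\gamma^\star-\bar\gamma)_+\}$.

**Lemma A.2 (The gap between the gains closes).** *Under the hypotheses of Theorem 3.3, $T^{-1}\int_0^T\mathbb E\Delta_t\,\mathrm dt\le\varepsilon$.*

*Proof. Step 1: one-particle potentials.* Place particle $i$ at $x$. Let $V_i(x)\ge0$ be $n$ times the expected loss of utility when every copy of that particle is deleted from the batch. Then $U-V_i(\xi^i)$ does not depend on $\xi^i$. We claim that, with $\eta=\varepsilon/8$,
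$$\max V_i\ge\gamma^\star-\eta,\qquad\frac1n\sum_iV_i(\xi^i)\le\bar\gamma+\eta.\tag{8}$$

For (2), we have $V_i(x)=mG(x\mid\xi^{-i})$, and the claim follows from diminishing returns.

For (3), let $\tilde g$ be the expected gain against $m-1$ draws from the other $N-1$ particles, and put $\pi_0=(1-1/N)^{m-1}$. Batches that contain particle $i$ exactly once contribute $m\pi_0\tilde g$ to $V_i$. Those that contain it more than once contribute between $0$ and $\binom m2/N$. Tuples that avoid particle $i$ contribute the same amount $m\pi_0\tilde g$ to $mg_{\mu^N}$, and the other tuples contribute between $0$ and $m(1-\pi_0)\le m^2/N$. Thus $|V_i-mg_{\mu^N}|\le m^2/N\le\eta$ everywhere, which gives (8).

*Step 2: a deterministic bound.* Put $\delta=\varepsilon/4$. Let $\mathsf b$ be the fraction of particles with $V_i(\xi^i)\le\min\{\max V_i-\delta,2\}$. Since $V_i\ge0$, (8) yields
$$\min\{\gamma^\star-\eta-\delta,\,2\}\le\bar\gamma+\eta+2\mathsf b.$$
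If $\mathsf b\le1/4$, the right side is less than $2$, so $\gamma^\star-\bar\gamma\le2\eta+\delta+2\mathsf b$. If $\mathsf b>1/4$, then $\Delta\le4\mathsf b$. In both cases,
$$\Delta\le\varepsilon/2+4\mathsf b.$$

*Step 3: entropy dissipation.* The Fisher information $\mathcal I(p_t)$ is the sum over $i$ of the expected Fisher informations of the conditional laws of $\xi^i$ given the other particles. Applying Lemma A.1 to these laws, with $M=2$, gives
$$\mathbb E\mathsf b_t\le(\Gamma^2/\lambda)^d\big(6e^{-\varepsilon/(4\lambda)}+e^{2/\lambda}\mathcal I(p_t)/n\big).$$

At time $t_0=1/\lambda$, the driftless process has density at most $2^{nd}$, whatever its initial law. Girsanov's formula and $0\le U\le n$ therefore give
$$\mathrm{KL}(p_{t_0}\|\Pi)\le n\Big(\frac{\Gamma^4}{4\lambda^2}+d+\frac1\lambda\Big).$$
By entropy dissipation, $\int_{t_0}^\infty\mathcal I(p_t)\,\mathrm dt\le n(d+2)\Gamma^4\lambda^{-3}$.

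We use $\Delta\le1$ on $[0,t_0]$, and $T\ge e^{3/\lambda}$. For a constant $C'_d$, this gives
$$\frac1T\int_0^T\mathbb E\Delta_t\,\mathrm dt\le\frac\varepsilon2+C'_d(\Gamma/\lambda)^{2d+4}e^{-\varepsilon/(4\lambda)}.$$
Write $y=\varepsilon/\lambda\ge C_d\log\Gamma$. The last term is at most $C'_d(\Gamma^2y)^{2d+4}e^{-y/4}$. For $C_d$ large, this is at most $1/(2\Gamma)\le\varepsilon/2$. ∎

*Proof of Theorem 3.3.* By (7) and $G_k^\star\le1$, we have $G_k^\star\le(1+k/m)\mathcal V+\Delta$. Lemma A.2 then gives (i).

If $G$ is Gaussian, (6) and $\mathcal J_m\le1$ give $\sup\mathcal J_m\le\mathcal V+\Delta$. This proves the first inequality in (ii).

The second inequality is the standard sampling bound for submodular functions. Draw $m$ indices uniformly from a list $o_1,\dots,o_k$. The resulting batch has utility at least
$$\sum_{j=1}^k\mathbf 1\{j\text{ is drawn}\}\,G(o_j\mid o_1,\dots,o_{j-1}).$$
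The expectation of this sum is $(1-(1-1/k)^m)G(o_{1:k})$. ∎

*Proof of Proposition 3.4.* We use the comparison arguments of Dalalyan (2017) and Das, Nagaraj and Raj (2023). Both $\nabla U$ and its unbiased estimator have norm at most $B_0=\sqrt n\,\Gamma^2$. The Lipschitz constant $L_0$ of $\nabla U$ is polynomial in $m$, $n$ and $\Lambda_2$.

By Girsanov's formula, the relative entropy of the exact Euler scheme with respect to the diffusion on $[0,T]$ is at most
$$\frac{TL_0^2}{4\lambda}\big(h^2B_0^2+2\lambda hnd\big).$$

Let $e,e'$ be independent copies of the estimator's error at a given state. The $\chi^2$-divergence of one stochastic step from one exact step is at most
$$\mathbb E\exp\Big(\frac{h\langle e,e'\rangle}{2\lambda}\Big)-1\le\Big(\frac{2hB_0^2}{\lambda}\Big)^2,$$
provided that $2hB_0^2\le\lambda$. Here we used $\mathbb E\langle e,e'\rangle=0$. Over $T/h$ steps, the relative entropy is therefore at most $4ThB_0^4/\lambda^2$.

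For polynomially small $h$, two applications of Pinsker's inequality place the iterates within total variation $\varepsilon$ of the diffusion at the grid times. Within one step, the value of the diffusion changes by at most $\Gamma^2(\Gamma^2h+\sqrt{2d\lambda h})\le\varepsilon$ in expectation. Since $0\le\mathcal V\le1$, the result follows. ∎

### A.3 Confinement outside the Funnel

**Lemma A.3 (A funnel that noise keeps empty).** *Let $\delta\in(0,1)$, $B>0$ and $r=\delta/20$. There are $c>0$ and a smooth $\psi:\mathbb T\to[0,1-\delta]$, with $\psi(0)=1-\delta$ and $\psi(z)=0$ for $|z|\ge r$, such that the following holds for all $n$ large enough in terms of $\delta$ and $B$. Suppose that*
$$\mathrm dz_i=a_i(t)\psi'(z_i)\,\mathrm dt+\sqrt{2\lambda_t}\,\mathrm dw_i,\qquad i=1,\dots,n,$$
*where the initial values are i.i.d. uniform, the $a_i$ are bounded and progressively measurable, and $\lambda_t$ is a schedule with a positive floor. Let $\vartheta$ be the first time that at least $\delta n$ particles satisfy $|z_i|\le r$. Suppose that, for every $u\ge0$,*
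$$\mathbb P\Big(\int_0^\vartheta\mathbf 1\{u\le\tau_t\le u+1\}\sum_ia_i(t)_+\,\mathrm dt>Bn\Big)\le e^{-n}.\tag{9}$$
*Then $\mathbb P(\tau_\vartheta\le e^{cn})\le e^{-cn}$.*

*Proof.* Let $H_u$ be $7r$ times the heat kernel of $\partial_u=\partial_z^2$ on $\mathbb T$. It is even, non-increasing in $|z|\le1/2$, and has integral $7r$. For $u\ge1$, it is at most $14r$.

The heat kernel on $\mathbb T$ dominates the one on $\mathbb R$. Hence $H_u\ge1$ on $[-r,r]$ for $u\in[r^2,2r^2]$. Let $C$ bound $H_u$ and its first two derivatives for $u\ge r^2$. By evenness, $|H_u'(z)|\le C|z|$.

Choose $\psi$ even and non-increasing in $|z|$, with
$$|z\psi'(z)|\le r/(BC).$$
This logarithmic cut-off exists because $\int_0^r\mathrm dz/z=\infty$. For $u\ge r^2$, we then have
$$0\le\psi'H_u'\le r/B.\tag{10}$$

For $j\ge1$, consider the window of times with $(jr^2-1)_+\le\tau_t\le jr^2$. On this window, define
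$$Z_t=\sum_iH_{(j+1)r^2-\tau_t}(z_i(t)).$$
If $jr^2\ge1$, then $Z\le14rn$ at the start of the window. Otherwise the window starts at time zero, and Hoeffding's inequality gives the same bound outside an event of probability $e^{-98r^2n/C^2}$.

In Itô's formula, the time derivative cancels the second-order term. By (10),
$$\mathrm dZ_t\le\frac rB\sum_ia_i(t)_+\,\mathrm dt+\mathrm dM_t .$$
The martingale $M$ has quadratic variation at most $2C^2n$ over the window. It therefore stays below $rn$ outside an event of probability $e^{-r^2n/(4C^2)}$.

Together with (9), this shows that $Z_t\le16rn<\delta n$ at all times $t\le\vartheta$ in the window. The exceptional probability is at most $3e^{-c_1n}$, where $c_1>0$ depends only on $\delta$.

If $(j-1)r^2\le\tau_\vartheta\le jr^2$, however, then $Z_\vartheta\ge\delta n$. A union bound over $j\le r^{-2}e^{cn}+1$, with $c=c_1/3$, completes the proof. ∎

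### A.4 The Joint Flow on the Strip Model

We use the notation of Section 4.1 and assume that $m\ge1/\delta$.

**Regularity.** The function $F$ is multi-affine in the numbers $\psi(z_i)$, and its coefficients are mollifications of Lipschitz functions of $(x,y)$. It is therefore smooth. We have
$$\partial_{z_i}F=a_i\psi'(z_i),$$
where $a_i$ is the expected gain of experiment $i$ as type 1 minus its expected gain as type 0, given the other experiments.

All increments of $\varphi$ lie in $[0,1]$. Hence, for lists of any length,
$$|\partial_{x_i}F|\le m,\qquad|\partial_{y_i}F|\le2m,\qquad|a_i|\le1+\kappa .$$
Thus the gradient of $G=F/m$ in each design is bounded in terms of $\kappa$ and $\delta$ alone. Differentiating the mollifier bounds the second derivatives by a polynomial in $m$ and $1/\sigma$.

**Short gaps.** Order the unperturbed positions $x_1,\dots,x_m$ around the circle, with gaps $\ell_1,\dots,\ell_m$. Call a gap *short* if $\ell_i\le(1-\delta)/m$, and let $D$ be the number of short gaps.

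The next two lemmas concern configurations with fewer than $\delta m$ particles in the funnel. Such a configuration produces fewer than $\delta m$ experiments of type 1. In every realisation, the set $\{n_1=0\}$ therefore has measure at least $1-\kappa\delta$.

**Lemma A.4 (Attraction requires short gaps).** *If fewer than $\delta m$ particles are in the funnel, then $\sum_i(a_i)_+\le3\kappa D$.*

*Proof.* The gaps sum to one. The $m$ unperturbed arcs $[x_i,x_i+1/m)$ therefore leave uncovered a set of measure
$$\sum_i(\ell_i-1/m)_+=\sum_i(1/m-\ell_i)_+\le D/m+\delta.$$
Perturbing the arcs adds at most $m\sigma\le\delta$. Removing those of the type 1 experiments and of experiment $i$ adds at most $2\delta$.

A further reading of a covered channel gains at most $\delta$. The gain of experiment $i$ as type 1 is thus at most
$$1-\beta+\kappa(D/m+5\delta).$$

Suppose that neither gap adjacent to $x_i$ is short. Then its arc contains an interval of length $(1-2\delta)/m-2\sigma\ge(1-3\delta)/m$ that meets no other type 0 arc. Its gain as type 0 is at least
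$$(1-3\delta)(1-\kappa\delta)\ge1-4\kappa\delta.$$
Since $\beta=9\kappa\delta$, we obtain $a_i\le\kappa D/m$.

At most $2D$ particles are adjacent to a short gap, and each of these has $a_i\le1+\kappa D/m$. Summing gives $\sum_i(a_i)_+\le(\kappa+2)D$. ∎

To control $D$, we use a smoothed one-dimensional Coulomb energy. Let $K$ be an even $C^1$ function on $\mathbb T$ with
$$K''(x)=1-\frac1{4\sigma}\mathbf 1\{|x|\le2\sigma\}.$$
Then $|K'|\le\frac12$, and $K'(x)=x-\frac12$ on $[2\sigma,1-2\sigma]$. Define
$$W(x)=\frac1m\sum_{i<j}K(x_i-x_j),\qquad b=-\nabla W.$$
The oscillation of $W$ is at most $m$, and $|b_i|\le\frac12$. Since $K'$ is Lipschitz, Itô's formula applies to each term. Along the joint flow, the drift of $W$ is $-b\cdot\nabla_xF+\lambda_t\Delta_xW$, where
$$\Delta_xW=m-1-\frac{\#\{i<j:\ |x_i-x_j|\le2\sigma\}}{2m\sigma}.$$

**Lemma A.5 (Short gaps require noise).** *If fewer than $\delta m$ particles are in the funnel and $\lambda\ge\underline\lambda$, then*
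$$-b\cdot\nabla_xF+\lambda\Delta_xW\le\lambda m-\tfrac12\delta^3D.$$

*Proof.* Suppose first that two positions are within $2\sigma$ of each other. We have $|b\cdot\nabla_xF|\le m^2/2$ and $\lambda/(2m\sigma)\ge m^2$. The claim follows from $D\le m$.

Otherwise, the perturbations preserve the cyclic order. For consecutive particles separated by the gap $\ell_i$, the formula for $K'$ gives
$$b_{i+1}-b_i=1/m-\ell_i.\tag{11}$$

Fix the types, the perturbations and $\omega_2$. By concavity of $\varphi$, there are coefficients $c_j\ge0$ such that, for all integers $n\ge0$,
$$\varphi\big(n+n_1(\omega_2)\big)=\varphi\big(n_1(\omega_2)\big)+\sum_{j\ge1}c_j\min\{n,j\}.$$
Here $c_j$ is the difference between the $j$th and $(j+1)$th increments of the left side. In particular $c_1\le1$, and $c_1\ge1-\delta$ when $n_1(\omega_2)=0$.

List the perturbed type 0 positions in order as $\tilde x_l$, and extend the list periodically to $\mathbb R$. At each point, count the last $j$ arcs to have started that still cover it. This gives
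$$\int\min\{n_0(\omega_1),j\}\,\mathrm d\omega_1=\sum_l\min\{\tilde x_{l+j}-\tilde x_l,\ 1/m\},\tag{12}$$
where $l$ runs over one period.

We differentiate (12) in the direction $b$, which is possible for almost every perturbation. Only terms with $\tilde x_{l+j}-\tilde x_l<1/m$ contribute. Suppose that such a term spans $j'\ge j$ of the original gaps, of total length $\ell$. Then $\ell<1/m+2\sigma$, and by (11) its derivative is $j'/m-\ell$.

This derivative is positive if $j'\ge2$, and it is at least $-2\sigma$ if $j'=1$. There are at most $m$ terms with $j'=1$, and all have $j=1$. Since the first sheet has mass $m$, the negative terms contribute at least $-2m^2\sigma\ge-\lambda$ to $b\cdot\nabla_xF$.

Now consider a short gap. Both of its endpoints have type 0 with probability at least $\delta^2$. In that case its term in (12) with $j=1$ contributes, because $2\sigma<\delta/m$, and its derivative is at least $\delta/m$. Integrating over $\{n_1=0\}$ and taking expectations, we obtain
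$$b\cdot\nabla_xF\ge\delta^3(1-\delta)(1-\kappa\delta)D-\lambda\ge\tfrac12\delta^3D-\lambda.$$
Since $\Delta_xW=m-1$ in this case, the claim follows. ∎

*Proof of Theorem 3.6.* We verify (9) with $n=m$. Consider the time interval on which $u\le\tau_t\le u+1$ and $t<\vartheta$. On it, the martingale part of $W$ has quadratic variation at most $m/2$. It therefore stays below $m$ outside an event of probability $e^{-m}$.

Off that event, Lemma A.5 gives
$$\tfrac12\delta^3\int D\,\mathrm dt\le\operatorname{osc}W+m\int\lambda_t\,\mathrm dt+m\le3m.$$
By Lemma A.4, $\int\sum_i(a_i)_+\,\mathrm dt\le18\kappa\delta^{-3}m=Bm$, as required.

Lemma A.3 now shows that, with probability at least $1-e^{-cm}$, fewer than $\delta m$ particles are in the funnel while $\tau_t\le e^{cm}$. A single experiment contributes $1$ to $F$ as type 0, and at most $1+\kappa$ as type 1. By subadditivity, throughout this period,
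$$F\le m(1+\kappa\delta).$$

For the benchmark, take $k$ designs with $z_i=0$ and $y_i=i/k$. Each covers $[i/k+\sigma,(i+1)/k-\sigma)$ on both sheets with probability at least $1-\delta$. Hence
$$(1-\delta)^2\big(m+(1-\beta)k\big)\le mG_k^\star\le m+k,$$
where the upper bound follows from subadditivity. In particular, $\frac12\le G_k^\star\le2$. With the regularity bounds above, this verifies Assumption 2.1 at every batch size between $k$ and $m$.

Finally,
$$\frac{\mathcal V_t}{G_k^\star}\le\frac m{m+k}\cdot\frac{1+\kappa\delta}{(1-\delta)^2(1-9\kappa\delta)}.$$
Choosing $\delta$ small proves (4). ∎

*Proof of Corollary 3.7.* Choose an integer $\kappa$ such that $j:=\lceil\log(4+4\kappa)\rceil\le\alpha\kappa$, and put $\varepsilon=1/(4+4\kappa)$. Apply Theorem 3.6 with $m=\kappa k$. The joint flow then has value at most $(1-3\varepsilon)G_k^\star$.

Run the i.i.d. flow on the same utility with batch size $jk\le\alpha m$. Since $G_{jk}^\star\le\kappa G_k^\star$, Theorem 3.3(ii) with error $\varepsilon/\kappa$ gives an expected value of at least
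$$(1-e^{-j}-\varepsilon)G_k^\star\ge(1-2\varepsilon)G_k^\star.$$
The horizon is polynomial in $m$, because $\Lambda$, $\kappa$ and $\varepsilon$ are fixed. ∎

### A.5 The Remaining Ratios

*Proof of Proposition 3.8.* (i) Keep only the second sheet of Section 4.1, rescaled to unit mass, and let every experiment have type 1. The design is then $y\in\mathbb T$, and $G_k^\star\ge1-2k\sigma\ge1-\delta$.

Under a law $\mu$, let $\pi(\omega)$ be the probability that one experiment covers $\omega$. Then $\int\pi=1/k$. Since $\varphi(n)\le\mathbf 1\{n\ge1\}+\delta n$, Jensen's inequality gives
$$\mathcal J_m(\mu)\le\int\big(1-(1-\pi)^m+\delta m\pi\big)\,\mathrm d\omega\le1-(1-1/k)^m+\kappa\delta.$$
It remains to take $\delta$ small.

(ii) Use the model of Section 4.2. A sequence of uniform vectors over $\mathbb F_q$, no longer than the dimension, has expected rank deficiency at most $\sum_{j\ge1}q^{-j}\le1$.

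Suppose that less than a fraction $\delta$ of the particles are in the funnel. In either flow, the $m-1$ experiments against which a gain is computed then include at most $\delta m$ of type 1 in expectation. For these experiments,
$$\mathbb ER_1\le\delta m,\qquad\mathbb ER_0\ge m-2-\delta m,\qquad R_0\le m-1.$$
By (5), the gain as type 1 is at most
$$\mathbb E[m+k'-R_0]\le k'+2+\delta m.$$
The gain as type 0 is at least
$$(1-1/q)\,\mathbb E[k-R_1]\ge k-\delta m-\delta k.$$
The first minus the second is at most $2-6\kappa\delta k$, which is negative for large $m$.

Both flows therefore have the form in Lemma A.3, with every $a_i\le0$ before $\vartheta$, so (9) holds trivially. With probability at least $1-e^{-cm}$, less than a fraction $\delta$ of the particles are in the funnel while $\tau_t\le e^{cm}$. During this period, subadditivity gives $\mathcal V_t\le km(1+\kappa\delta)$.

On the other hand, $k$ designs at $z=0$ give
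$$G_k^\star\ge(m+k')\big((1-\delta)k-1\big).$$
Taking $\delta$ small and $m$ large yields (4). Assumption 2.1 holds because $G$ is a polynomial in the $\psi(z_i)$ and each gain is at most $m+k$. ∎
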